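\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[skip=5pt, indent=10pt]{parskip}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cT}{\mathcal T}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\spl}{\mathrm{sp}}
\newcommand{\Lp}{L^2(\sfp^*)}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{As}[Th]{Assumption}

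\title{One Neural Network for All Derivatives of the Score Function:\\ Sharp Growth Rates and a Complexity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the score of a low-dimensional distribution in $\R^D$ blurred by Gaussian noise of level $\sigma$, as the order $k$ of differentiation grows.
Up to a power of $k$, the worst-case $L^2$-norm of a $k$-th derivative equals $(k!)^{3/2}(2\sqrt2/(\pi\sigma))^{k+1}$ until $k\approx 1/(2\sigma^2)$, and $e^{-1/(4\sigma^2)}k!\,(2/(\pi\sigma^2))^{k+1}$ afterwards.
For any $\delta,\eta>0$, a single GELU network of polynomial size approximates the derivatives of all orders at once, with error $\delta e^{\eta k}$ times this quantity.
A similar bound holds for the whole derivative tensor, without a factor $D^{k/2}$.
This scale is a threshold. For $\eta<0$ such a network need not exist, and in dimension polynomial in $m$ the first $m$ orders alone cost $\exp\{\Theta(\sqrt{m\log m})\}$ weights.
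\end{abstract}

\section{Introduction}

Several methods built on the score function also rely on its derivatives.
They appear in implicit score matching \citep{hyv}, in the analysis of fast deterministic samplers \citep{huang,li}, and in ridge estimation \citep{genovese}.
Very high orders matter too: the interpolation inequalities of \citet{ymp} involve the sum over all partial derivatives of a freely chosen order.

\citet{shen} approximated the score together with its first derivatives.
\citet{yp} reached every prescribed order $m$ in the model $Y=g^*(U)+\sigma Z$ of \citet{ypcolt}, where $g^*:[0,1]^d\to\R^D$ is $\beta$-H\"older.
Their GELU network has about $\eps^{-d}$ weights and approximates each partial derivative of order $k\leq m$ with error about $\eps^\beta\sigma^{-2k}e^{\mathcal O(k\log k)}$.
The order enters this result in several ways.
The network is built for a given $m$, and its size bound contains a power of $m$ exceeding $132$.
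Adding up the entries of the $k$-th derivative tensor multiplies the error bound by $D^{(k+1)/2}$.
The bound on the derivatives of the network is exponential in $k^2$, which the authors attribute to their proof.
Finally, one cannot tell whether the error is small without knowing how large the derivative itself is.

Some upper bounds on that size are known.
Derivatives of the score are posterior cumulants \citep{dytso}, and centered posterior moments are dominated on average by Gaussian moments \citep{guo}.
Together with a crude bound on cumulants \citep{dubkov}, this gives $(C/\sigma)^{k+1}(k!)^{3/2}$ in a fixed direction.
Estimates of this kind underlie the polynomial approximations of \citet{gatmiry}.
They leave a factor $C^k$ undetermined, and we shall see that such a factor separates polynomial network size from superpolynomial size.
We therefore ask:

\begin{quote}
\emph{Does the order have to be prescribed? That is, can one network approximate all derivatives of the score, and how slowly can its error grow with the order?}
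\end{quote}

\medskip\noindent\textbf{Contribution.}\quad
We determine the worst-case size $G_k$ of the $k$-th derivative of the score up to a power of $k$, uniformly in the noise level.
We then construct one GELU network whose error is at most $\delta e^{\eta k}G_k$ for every $k$.
The same network approximates the full derivative tensors in the Frobenius norm.
Two lower bounds show that the exponential rate cannot be improved.
The main tool is an inequality for cumulants of complex random variables, with the sharp constant $1/\pi$, which is stable under perturbation of moments.
To the best of our knowledge, the sharp rate, the all-order approximation at that rate and the threshold are new.

\medskip\noindent\textbf{Paper structure.}\quad
Section \ref{sec:prelim} fixes the definitions, and Section \ref{sec:main} states and discusses the results.
Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds.
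Appendix \ref{sec:aux_proofs} proves three lemmas, and Appendix \ref{sec:aux} states the results we quote.

\medskip\noindent\textbf{Notation.}\quad
We write $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $\log x=\ln(x\vee e)$.
The standard normal density and distribution function are $\phi$ and $\Phi$.
For complex vectors, $w^\top x=\sum_iw_ix_i$ involves no conjugation.
Unless stated otherwise, the positive constants $C,c$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $\beta$ and the H\"older constant $H$. They may change from line to line.

\section{Preliminaries and notations}
\label{sec:prelim}

\textbf{Norms.}\quad
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a tensor.
If $f:\R^D\to\R^D$, then $\nabla^kf$ is the tensor of order $k+1$ with entries $\partial_{i_1}\cdots\partial_{i_k}f_l$.
For a field $\cT$ of tensors of order $j$ and a density $\sfp$, put
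\[
\|\cT\|_{L^2(\sfp)}=\Big(\int\|\cT(y)\|^2\sfp(y)\,\dd y\Big)^{1/2},\qquad
[\cT]_{L^2(\sfp)}=\sup_{v_1,\dots,v_j}\big\|\cT[v_1,\dots,v_j]\big\|_{L^2(\sfp)},
\]
where the supremum is over real unit vectors.
The second, \emph{directional}, norm dominates the norm of each entry and is dominated by the first.
We abbreviate $\cT[w,\dots,w]$ to $\cT[w^j]$.
If $w\in\CC^D$ has independent standard complex Gaussian coordinates, then its monomials are orthogonal and $\E|w_1|^{2j}=j!$. This gives the classical identities \citep{bargmann}
\begin{equation}\label{eq:fock}
\E\big|\cT[w^j]\big|^2=j!\,\|\cT\|^2,\qquad \E|w^\top x|^{2j}=j!\,\|x\|^{2j},\qquad \E\|w\|^{2j}=\prod_{i=0}^{j-1}(D+i)\leq j!\,D^j
\end{equation}
for symmetric $\cT$ and $x\in\R^D$.

\medskip\noindent\textbf{Smoothness spaces.}\quad
A map $g$ belongs to $\mathcal H^\beta([0,1]^d,\R^D,H)$ if each of its coordinates has two properties.
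Its derivatives of order less than $\beta$ are bounded by $H$.
Those of order $\lceil\beta\rceil-1$ are H\"older continuous in the maximum norm, with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$.
In particular,
\begin{equation}\label{eq:modulus}
\|g(u)-g(u')\|\leq dH\sqrt D\,\|u-u'\|_\infty^{\beta\wedge1}.
\end{equation}
We set $d'=d/(\beta\wedge1)$.

\medskip\noindent\textbf{Neural networks.}\quad
A network of depth $L$ is a composition of $L$ affine maps, with $\gelu(x)=x\Phi(x)$ applied coordinatewise between consecutive maps.
The class $\NN(L,W,S,B)$ consists of such networks with layer widths $W$ and at most $S$ non-zero weights and biases, all bounded by $B$ in absolute value.
Every network extends to an entire function.
The identity is computed exactly, as $x=\gelu(x)-\gelu(-x)$.

\medskip\noindent\textbf{Cumulants.}\quad
The cumulants of a bounded complex random variable $\xi$ are defined by the expansion $\ln\E e^{z\xi}=\sum_{j\geq1}\kappa_j(\xi)z^j/j!$ near $z=0$.

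\section{Main results}
\label{sec:main}

We work in the model of \citet{ypcolt,yp}.

\begin{As}\label{as}
The observation is $Y=X+\sigma Z$, where $X=g^*(U)$, $\sigma\in(0,1]$, and $U\sim\mathrm{Un}([0,1]^d)$ is independent of $Z\sim\mathcal N(0,I_D)$.
The generator $g^*$ lies in $\mathcal H^\beta([0,1]^d,\R^D,H)$ and takes values in the Euclidean unit ball.
\end{As}

Let $\sfp^*$ be the density of $Y$. Its score, and the approximation given by a network $\bar f$, are
\[
s^*(y)=\frac{f^*(y)-y}{\sigma^2},\quad f^*(y)=\E[X\,|\,Y=y],\qquad \bar s(y)=\frac{\bar f(y)-y}{\sigma^2}.
\]
Given $Y$, draw $U'$ from the posterior law of $U$, independently of $U$, and put $X'=g^*(U')$.
For $k\geq0$ we introduce two scales:
\[
M_k=\frac{k!}{(\pi\sigma^2)^{k+1}}\Big(\E\big(\|X-X'\|\vee\sigma\big)^{2k+2}\Big)^{1/2},
\qquad
G_k=k!\Big(\frac{2t_k}{\pi\sigma}\Big)^{k+1}e^{-t_k^2/4},\quad t_k=\sqrt{2k+2}\wedge\frac1\sigma .
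\]
The first depends on the distribution and governs the Frobenius norm. The second is universal and governs the directional norm. By Stirling's formula,
\[
G_k\asymp
\begin{cases}
(k+1)^{1/4}\,(k!)^{3/2}\big(2\sqrt2/(\pi\sigma)\big)^{k+1}, & 2k+2\leq\sigma^{-2},\\[2pt]
e^{-1/(4\sigma^2)}\,k!\,\big(2/(\pi\sigma^2)\big)^{k+1}, & 2k+2\geq\sigma^{-2}.
\end{cases}
\]

\begin{Th}[growth of the derivatives]\label{th:growth}
Under Assumption \ref{as}, for every $k\geq1$,
\[
\sigma^{-2}\|\nabla^kf^*\|_{\Lp}\leq Ck^8M_k,\qquad \sigma^{-2}[\nabla^kf^*]_{\Lp}\leq Ck^8G_k,
\]
with an absolute constant $C$. In addition, for $k\geq0$ and $C'=C'(d,\beta,H)$,
\begin{equation}\label{eq:M_bound}
M_k\leq\frac{k!}{\sigma^{k+1}}\Big(\frac2{\pi\sigma}\wedge C'\sqrt{k+\log(D/\sigma)}\Big)^{k+1}.
\end{equation}
\end{Th}

Our central result is that one network is accurate on both scales at every order.

\begin{Th}[one network for all orders]\label{th:main}
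Let Assumption \ref{as} hold, let $\delta,\eta\in(0,1]$ and $q\in\N$, and put $\Lambda=2qD\log(1/\delta)/(\sigma\eta)$.
There is a network $\bar f\in\NN(L,W,S,B)$ such that, for \emph{all} $k\geq0$,
\begin{align*}
(i)&\quad \|\nabla^k(\bar s-s^*)\|_{\Lp}\leq\delta\,e^{\eta k}M_k,\\
(ii)&\quad [\nabla^k(\bar s-s^*)]_{\Lp}\leq\delta\,e^{\eta k}G_k,\\
(iii)&\quad \sup_{y\in\R^D}\|\nabla^k\bar f(y)\|\leq C(k+1)^8\,k!\,\Big(\frac{2e^\eta}{\pi\sigma^2}\Big)^k .
\end{align*}
Its configuration satisfies
\[
\|W\|_\infty\vee S\leq (D+1)^q\,\delta^{-d'/q}\Lambda^C,\qquad L\lesssim\log S,\qquad \log B\leq\Lambda^C .
\]
\end{Th}

To compare with \citet[Theorem 3.2]{yp}, take $q=\lceil\beta\rceil$, $\delta=\eps^\beta$ and $\eta=1$.
As in that theorem, the size is at most $\eps^{-d}$ times a polynomial in $D$, $1/\sigma$ and $\log(1/\eps)$, but now no maximal order appears.
At a fixed order, the factor $\sigma^{-2k-4}$ in their error becomes $\sigma^{-k-1}$.
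Claim $(i)$ controls all $D^{k+1}$ entries together, although by \eqref{eq:M_bound} the scale $M_k$ involves $D$ only through its logarithm.
Claim $(iii)$ removes the exponential dependence on $k^2$.
Two parameters are less favourable than theirs: our depth is logarithmic in $1/\eps$ rather than doubly logarithmic, and our $\log B$ is polynomial in $1/\sigma$.

The parameter $q$ comes from local moment matching.
This is a standard device for Gaussian mixtures \citep{ghosal}, and \citet{mu} use local moments to approximate the score itself by ReLU networks.
The point here is that a \emph{fixed} number of matched moments suffices for derivatives of \emph{every} order.

The next theorem shows that no network can lower the exponential growth rate.

\begin{Th}[no network beats the growth rate]\label{th:rate}
Under Assumption \ref{as}, let $\theta=\limsup_{k}([\nabla^ks^*]_{\Lp}/k!)^{1/k}$. Then every GELU network satisfies
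\[
\limsup_{k\to\infty}\big([\nabla^k(\bar s-s^*)]_{\Lp}/k!\big)^{1/k}=\theta .
\]
Unless $g^*$ is constant, $\theta>0$.
If some point of $\R^D$ has exactly two nearest points $a\neq b$ in the image of $g^*$, then $\liminf_{\sigma\to0}\sigma^2\theta\geq\|a-b\|/\pi$.
\end{Th}

For example, let $g^*$ trace an ellipse with semi-axes $1$ and $e^{-\eta/2}$. After a rotation, this is admissible when $D\geq2$ and $H\sqrt D$ is large.
The center has two nearest points, at distance $2e^{-\eta/2}$ from each other, while $M_k\vee G_k\leq k!\,(2/(\pi\sigma^2))^{k+1}$.
For small $\sigma$, therefore, no network satisfies $(i)$ or $(ii)$ with $e^{-\eta k}$ in place of $e^{\eta k}$, whatever $\delta$ is.
At a finite order one can go below the scale $G_k$, but this is expensive.

\begin{Th}[lower bounds at a single order]\label{th:size}
There are $C,c>0$ such that the following holds for all $m\geq C$, $D\geq m^C$ and $\sigma\in(0,1]$.
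\begin{itemize}
\item[(i)] Some generator satisfying Assumption \ref{as} has $[\nabla^ms^*]_{\Lp}\geq c\,m^{-3/2}G_m$.
\item[(ii)] If $e^{-D}\leq\delta\leq D^{-C}$, then there is such a generator for which every GELU network with $[\nabla^m(\bar s-s^*)]_{\Lp}\leq\delta G_m$ has
\[
S\geq\exp\big\{c\sqrt{\log D\,\log(1/\delta)}\big\},
\]
regardless of its depth and of the magnitude of its weights.
\end{itemize}
\end{Th}

By claim $(i)$ and Theorem \ref{th:growth}, $G_m$ is the worst-case size of the $m$-th derivative up to a power of $m$. We have not determined that power.
Claim $(ii)$ and Theorem \ref{th:main} give the cost of the first $m$ derivatives.
For tolerances $\tau_0,\dots,\tau_m$, let $S(\tau)$ be the least $S$ such that every admissible generator has a network with at most $S$ non-zero parameters and $[\nabla^k(\bar s-s^*)]_{\Lp}\leq\tau_k$ for all $k\leq m$.

\begin{Co}[complexity threshold]\label{co}
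Fix $\delta\in(0,1)$, $\eta>0$ and a sufficiently large $a$. Let $D=\lceil m^a\rceil$ and $m^{-a}\leq\sigma\leq1$. As $m\to\infty$,
\begin{align*}
\tau_k=\delta G_k\quad&\Longrightarrow\quad\log S(\tau)\lesssim\log m,\\
\tau_k=\delta e^{-\eta k}G_k\quad&\Longrightarrow\quad\log S(\tau)\asymp\sqrt{m\log m},\\
\tau_k=\delta\quad&\Longrightarrow\quad\log S(\tau)\asymp\sqrt m\,\log m .
\end{align*}
Here the constants also depend on $\delta$, $\eta$ and $a$.
\end{Co}

\begin{proof}
Apply Theorem \ref{th:main} with $1/m$ in place of $\eta$, with accuracy $\delta'=\min_{k\leq m}\tau_k/(eG_k)$, and with $q=\lceil(\log(1/\delta')/\log D)^{1/2}\rceil$.
It gives $\log S\lesssim\sqrt{\log D\log(1/\delta')}+\log m$.
For the lower bounds, apply Theorem \ref{th:size} with accuracy $\tau_m/G_m$.
In the third case use $\max_{k\leq m}\log G_k\asymp\log G_m\asymp m\log m$.
\end{proof}

The third line concerns the unweighted Sobolev error. For this error the theorem of \citet{yp} yields $\log S\lesssim m\log m$, and Corollary \ref{co} shows that the true cost is subexponential but not polynomial in $m$.

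\section{Proof of Theorems \ref{th:growth} and \ref{th:main}}
\label{sec:upper}

Bounding the derivatives of a network layer by layer with the chain rule loses too much. We use Cauchy's estimates instead, on discs that almost reach the first possible zero of the density.

\noindent\textbf{Step 1: reduction to cumulants.}\quad
Divide $X$, $X'$ and $Y$ by $\sigma$. The noise level becomes one, and $\|X\|\leq R:=1/\sigma$.
This multiplies the $k$-th derivative of the score by $\sigma^{k+1}$, and we multiply $M_k$ and $G_k$ by the same factor.
A network is converted back by rescaling its first and last layers.
Let $\mu$ be the law of the rescaled $X$, let $\Gamma=1\vee\operatorname{diam}(\operatorname{supp}\mu)\leq2R$, and put
\[
F(y)=\ln\int\ell_y(x)\,\dd\mu(x),\qquad \ell_y(x)=\exp\{y^\top x-x^\top x/2\}.
\]
Then $f^*=\nabla F$. Throughout this section $j=k+1$, and $\E_y$ denotes expectation given $Y=y$.
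Since $F(y+zw)-F(y)=\ln\E_ye^{zw^\top X}$, we have
\begin{equation}\label{eq:cum}
\nabla^jF(y)[w^j]=\kappa_j(w^\top X\,|\,Y=y),\qquad w\in\CC^D .
\end{equation}

\begin{Lem}\label{lem:cum}
Let $\xi,\xi'$ be i.i.d.\ bounded complex random variables with $\E|\xi-\xi'|^{2j}\leq\lambda^{2j}$, where $j\in\N$ and $\lambda>0$. The following holds with absolute constants $C,c$.
\begin{itemize}
\item[(a)] If $j\geq2$, then $|\kappa_j(\xi)|\leq Cj^7j!\,(\lambda/\pi)^j$.
\item[(b)] Let $0<\eta\leq1/2$ and $0<\eps\leq c\eta$. If a bounded random variable $\tilde\xi$ satisfies
\[
\big|\E(\tilde\xi-\E\xi)^i-\E(\xi-\E\xi)^i\big|\leq\eps(2\lambda)^i,\qquad1\leq i\leq j,
\]
then $|\kappa_j(\tilde\xi)-\kappa_j(\xi)|\leq C\eps\eta^{-1}e^{4\eta j}j^7j!\,(\lambda/\pi)^j$.
\end{itemize}
\end{Lem}

The proof is in Appendix \ref{sec:cum_proof}.
We apply part $(a)$ to \eqref{eq:cum}, square, and average over a complex Gaussian $w$. By \eqref{eq:fock}, a factor $j!$ appears on both sides and cancels:
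\begin{equation}\label{eq:pointwise}
\|\nabla^jF(y)\|\leq Cj^8k!\,\pi^{-j}\big(\E_y\|X-X'\|^{2j}\big)^{1/2}\leq Cj^8k!\,(\Gamma/\pi)^j,\qquad j\geq2 .
\end{equation}
This holds for every compactly supported $\mu$.

\noindent\textbf{Step 2: the distance between two posterior samples.}\quad
Put
\[
\rho_j=\big(\E(\|X-X'\|\vee1)^{2j}\big)^{1/2},\qquad \rho^\circ_j=\sup_{\|v\|=1}\big(\E(|v^\top(X-X')|\vee1)^{2j}\big)^{1/2}\leq\rho_j,
\]
so that $M_k=k!\,\pi^{-j}\rho_j$.
An \emph{$h$-partition} is a division of $[0,1]^d$ into $n$ equal cubes whose images under $g^*/\sigma$ have diameter at most $h$.
By \eqref{eq:modulus}, for $h\leq1$ there is one with
\begin{equation}\label{eq:n}
n\leq C(\sqrt D\,R/h)^{d'} .
\end{equation}

\begin{Lem}\label{lem:replica}
For every $j\in\N$ and every $h$-partition into $n$ cubes,
\[
(a)\ \ k!\,\pi^{-j}\rho_j^\circ\leq\sqrt6\,G_k,\qquad
(b)\ \ \rho_j\leq\big(C\sqrt{j+\log(DR)}\big)^j,\qquad
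(c)\ \ \Gamma^j\leq n\,e^{R^2/2+2hj}\rho_j^\circ .
\]
\end{Lem}

The proof is in Appendix \ref{sec:replica_proof}.
Integrating the square of \eqref{eq:pointwise} gives the first bound of Theorem \ref{th:growth}.
The second follows from Lemma \ref{lem:cum}$(a)$ with a real unit vector $w$, Lemma \ref{lem:replica}$(a)$ and Lemma \ref{lem:banach}.
Inequality \eqref{eq:M_bound} follows from Lemma \ref{lem:replica}$(b)$ and $\rho_j\leq(2R)^j$.
This proves Theorem \ref{th:growth}.

\noindent\textbf{Step 3: a finite mixture.}\quad
It suffices to prove Theorem \ref{th:main} for $\eta\leq1/6$, with $6\eta$ in place of $\eta$ in $(i)$--$(iii)$. Set
\[
\eps=c_1\delta\eta^9,\qquad T=C_1\big(\sqrt D+R+\sqrt{\ln(1/\eps)}\big),\qquad h=\frac{\eta\,\eps^{1/q}}{16T},
\]
with $c_1$ small and $C_1$ large, and take an $h$-partition obeying \eqref{eq:n}.
Gaussian concentration gives $\p(\|Y\|>T)\leq e^{-T^2/8}$, while $\ln n\lesssim\ln(T/\eps)$. For large $C_1$ we thus have
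\begin{equation}\label{eq:tail}
n\,e^{R^2/2}\,\p(\|Y\|>T)^{1/2}\leq\eps .
\end{equation}
Write $\mu=n^{-1}\sum_Q\mu_Q$, where $\mu_Q$ is the law of $X$ given that $U$ lies in the cube $Q$.
By Carath\'eodory's theorem, some probability measure on at most $(D+1)^{q-1}$ points of $\operatorname{supp}\mu_Q$ has the same moments of degree less than $q$ as $\mu_Q$.
Mix it with the uniform law on the same points, in proportions $1-\eps$ and $\eps$, and call the result $\tilde\mu_Q$.
After halving some atoms, we may write
\[
\tilde\mu:=\frac1n\sum_Q\tilde\mu_Q=\sum_{a=1}^Np_a\delta_{x_a},\qquad N\leq2n(D+1)^{q-1},\qquad p_a\geq\frac{\eps}{2n(D+1)^{q-1}},
\]
with $N\geq2$ a power of two. Let $\tilde F$ be the function $F$ built from $\tilde\mu$.

\noindent\textbf{Step 4: the finite mixture is accurate at all orders.}\quad
Fix $j\geq1$, $\|y\|\leq T$ and $w\in\CC^D\setminus\{0\}$. Define
\[
\lambda^{2j}=\E_y|w^\top(X-X')|^{2j}+(\|w\|^2/D)^j,\qquad \xi(x)=\frac{w^\top(x-\E_yX)}{\lambda},\qquad \varphi_i=\ell_y\,\xi^i\quad(0\leq i\leq j).
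\]
Jensen's inequality gives $\E_y|\xi(X)|^{2j}\leq1$.
Let $x_0,x\in\operatorname{supp}\mu_Q$, and let $z\in\CC$ satisfy $|z|\leq2\eps^{-1/q}$. Then $\|z(x-x_0)\|\leq1/(8T)$.
Since $\|y-x_0\|\leq2T$ and $\|w\|/\lambda\leq\sqrt D\leq T$, we get
\[
|\varphi_i(x_0+z(x-x_0))|\leq2\,\Xi(x_0),\qquad \Xi(x_0):=\ell_y(x_0)(|\xi(x_0)|+1)^i .
\]
By Cauchy's estimates in $z$, the value $\varphi_i(x)$ differs from the Taylor polynomial of degree $q-1$ at $x_0$ by at most $4\eps\,\Xi(x_0)$.
Moment matching therefore changes the integral of $\varphi_i$ by at most $8\eps\,\Xi(x_0)$. The mixing changes it by at most $4\eps\,\Xi(x_0)$.
This is true for every $x_0\in\operatorname{supp}\mu_Q$, so we may average over $x_0\sim\mu_Q$ and then over $Q$:
\[
\Big|\int\varphi_i\,\dd(\tilde\mu-\mu)\Big|\leq12\eps\,e^{F(y)}\,\E_y(|\xi(X)|+1)^i\leq12\eps\,2^ie^{F(y)} .
\]
The case $i=0$ controls the normalizing constants. Hence the $i$-th moments of $\xi$ under the two posteriors differ by at most $48\eps2^i$, and Lemma \ref{lem:cum}$(b)$ yields
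\begin{equation}\label{eq:stab}
\big|\nabla^j(\tilde F-F)(y)[w^j]\big|\leq C\eps\eta^{-1}e^{4\eta j}j^8k!\,(\lambda/\pi)^j .
\end{equation}
For a complex Gaussian $w$, \eqref{eq:fock} gives $\E_w\lambda^{2j}\leq j!\,(\E_y\|X-X'\|^{2j}+1)$.
For a real unit vector $w$, we have $\lambda^{2j}\leq\E_y|w^\top(X-X')|^{2j}+1$.

On $\{\|y\|>T\}$ we apply \eqref{eq:pointwise} to $F$ and to $\tilde F$ if $j\geq2$, and we use $\|\nabla(\tilde F-F)\|\leq\Gamma$ if $j=1$.
By \eqref{eq:tail} and Lemma \ref{lem:replica}$(c)$, this region contributes at most $C\eps e^{2\eta j}j^8k!\,\pi^{-j}\rho_j^\circ$ to either norm.
Now integrate the square of \eqref{eq:stab}, and use $j^8\leq C\eta^{-8}e^{\eta j}$ and Lemma \ref{lem:banach}. We obtain
\begin{equation}\label{eq:disc}
\begin{split}
\|\nabla^j(\tilde F-F)\|_{\Lp}&\leq C\eps\eta^{-9}e^{5\eta j}\,k!\,\pi^{-j}\rho_j,\\
[\nabla^j(\tilde F-F)]_{\Lp}&\leq C\eps\eta^{-9}e^{5\eta j}\,k!\,\pi^{-j}\rho_j^\circ .
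\end{split}
\end{equation}

\noindent\textbf{Step 5: a network that is accurate on a complex tube.}\quad
The function $\spl(z)=\ln(1+e^z)$ is holomorphic for $|\Im z|<\pi$. We approximate it on almost all of this strip, with no restriction on $\Re z$.

\begin{Lem}\label{lem:softplus}
For $\eta,\eps'\in(0,1/2]$ there is a GELU network $\varphi$ with one hidden layer such that $|\varphi(z)-\spl(z)|\leq\eps'$ whenever $|\Im z|\leq\pi(1-\eta)$.
It has at most $C(\log(1/\eps')/\eta)^4$ neurons, and $\log B\leq C(\log(1/\eps')/\eta)^2$.
\end{Lem}

The proof is in Appendix \ref{sec:softplus_proof}. Consider the tube
\[
\Omega=\Big\{\zeta\in\CC^D:\max_{a,b}|\Im\,\zeta^\top(x_a-x_b)|\leq\pi(1-2\eta)\Big\}.
\]
We compute $\tilde F(\zeta)$ on a binary tree of height $L_0=\log_2N$.
The leaves carry the affine functions $\zeta^\top x_a-\|x_a\|^2/2+\ln p_a$, and each node maps $(z_1,z_2)$ to $z_2+\spl(z_1-z_2)$.
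The imaginary part of this value lies between $\Im z_1$ and $\Im z_2$.
So for $\zeta\in\Omega$ every node has $|\Im(z_1-z_2)|\leq\pi(1-2\eta)$, and the tree extends $\tilde F$ holomorphically to $\Omega$.

Replacing $\spl$ by $\varphi$ gives a GELU network $\bar F$ with $L_0$ hidden layers.
If $|\Im z|\leq\pi(1-\eta)$, then $|1+e^{\pm z}|\geq\sin\pi\eta\geq2\eta$.
The node map is thus $\eta^{-1}$-Lipschitz in the maximum norm on the convex set $\{|\Im(z_1-z_2)|\leq\pi(1-\eta)\}$.
By induction, the errors $\Delta_i$ at successive levels satisfy $\Delta_{i+1}\leq \Delta_i/\eta+\eps'$ as long as $\Delta_i\leq\eta$. Put
\[
\eps_1=\frac{\eps\,e^{-R^2/2}}{nN\sqrt D},\qquad \tau=\frac{\eps_1\eta^2}{4R^2},\qquad \eps'=\frac{\eps_1\tau\,\eta^{L_0}}4 .
\]
Then $|\bar F-\tilde F|\leq\eps_1\tau/4$ on $\Omega$.

For $\zeta\in\Omega$, the terms of $\sum_ap_a\ell_\zeta(x_a)$ lie in a sector of angle $\pi(1-2\eta)$.
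The modulus of their sum is therefore at least $\eta$ times the sum of their moduli, and $|\partial_l^2\tilde F|\leq2R^2/\eta^2$ on $\Omega$.
With $e_l$ the coordinate vectors, define
\[
\bar f_l(y)=\frac{\bar F(y+\tau e_l)-\bar F(y)}{\tau},\qquad1\leq l\leq D .
\]
Since $\Omega$ is invariant under real translations, $|\bar f_l-\partial_l\tilde F|\leq\eps_1$ on $\Omega$.
For $y\in\R^D$ and $w\in\CC^D$, Cauchy's estimate on the line $y+zw$ now gives
\[
\big|\nabla^k(\bar f_l-\partial_l\tilde F)(y)[w^k]\big|\leq\eps_1k!\,(e^{4\eta}/\pi)^k\max_{a,b}|w^\top(x_a-x_b)|^k .
\]
Square this, bound the maximum by the sum of its $N^2$ terms, apply \eqref{eq:fock}, and sum over $l$. Together with Lemma \ref{lem:replica}$(c)$, this shows that
\begin{equation}\label{eq:net}
\sup_{y\in\R^D}\|\nabla^k\bar f(y)-\nabla^j\tilde F(y)\|\leq\eps_1N\sqrt D\,k!\,(e^{4\eta}\Gamma/\pi)^k\leq\pi\eps\,e^{6\eta j}\,k!\,\pi^{-j}\rho_j^\circ .
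\end{equation}

\noindent\textbf{Step 6: conclusion.}\quad
If $c_1$ is small, then \eqref{eq:disc}, \eqref{eq:net} and Lemma \ref{lem:replica}$(a)$ give $(i)$ and $(ii)$.
For $(iii)$, add the first inequality of \eqref{eq:net} to \eqref{eq:pointwise} for $\tilde F$, or to $\|\nabla\tilde F\|\leq R$ if $k=0$.
Then use $\Gamma\leq2R$, and note that undoing the rescaling multiplies $\nabla^k\bar f$ by $\sigma^{1-k}$.

By \eqref{eq:n}, $N\leq(D+1)^q\delta^{-d'/q}\Lambda^C$, and so $\log(1/\eps')\leq\Lambda^C$.
The network $\bar f$ consists of $D+1$ trees.
Each has fewer than $N$ internal nodes, and by Lemma \ref{lem:softplus} each node uses at most $\Lambda^C$ weights.
The depth is $L_0+1$.
The bound on $\log B$ follows from Lemma \ref{lem:softplus} and the lower bounds on $p_a$ and $\tau$. \qed

\section{Proof of the lower bounds}
\label{sec:lower}

\subsection{Proof of Theorem \ref{th:rate}}

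Here we use the original variables.

\noindent\textbf{Step 1: derivatives of a network are negligible.}\quad
The function $\gelu'(z)=\Phi(z)+z\phi(z)$ is bounded on every horizontal strip, and $\gelu$ is real on $\R$. So $\gelu$ maps horizontal strips into horizontal strips.
By induction over the layers, the Jacobian of any network is bounded on $\{\|\Im\zeta\|_\infty\leq r\}$ for every $r$.
Cauchy's estimates with arbitrarily large $r$ give $(\sup_{y\in\R^D}\|\nabla^k\bar f(y)\|/k!)^{1/k}\to0$. The first claim follows from the triangle inequality.

\noindent\textbf{Step 2: zeros force growth.}\quad
Fix $y\in\R^D$ and a unit vector $v$.
The density $\sfp^*$ is bounded below near $y$, so the Sobolev embedding gives
\[
|\partial_v^{k+1}\ln\sfp^*(y)|\leq C'\sum_{i=0}^D[\nabla^{k+i}s^*]_{\Lp}
\]
with $C'$ independent of $k$.
Hence the Taylor series of $z\mapsto\ln\sfp^*(y+\sigma^2zv)$ has radius at least $1/(\sigma^2\theta)$.
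Up to a quadratic polynomial, this function is $\ln\E_ye^{zv^\top X}$. Therefore
\begin{equation}\label{eq:zerofree}
\E_ye^{zv^\top X}\neq0\qquad\text{for }|z|<1/(\sigma^2\theta).
\end{equation}
An entire function of exponential type without zeros is the exponential of an affine function.
So $\theta=0$ forces $v^\top X$ to be degenerate for every $v$, and then $g^*$ is constant.

\noindent\textbf{Step 3: two nearest points.}\quad
Let $y_0$ have exactly the two nearest points $a,b$, and let $v=(a-b)/\|a-b\|$.
The image of $g^*$ is the compact support of $X$. So if $\sigma\to0$ and $y_\sigma\to y$, the posterior at $y_\sigma$ concentrates on the nearest points of $y$.
For $s>0$, every nearest point $x$ of $y_0+sv$ has $v^\top x\geq v^\top a$, and every nearest point of $y_0-sv$ has $v^\top x\leq v^\top b$.
By the intermediate value theorem there are $y_\sigma\to y_0$ with $v^\top f^*(y_\sigma)=v^\top(a+b)/2$.
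The posterior at $y_\sigma$ must then converge weakly to $(\delta_a+\delta_b)/2$.
By Hurwitz's theorem, $\E_{y_\sigma}e^{zv^\top X}$ has a zero tending to $\ii\pi/\|a-b\|$, and \eqref{eq:zerofree} gives the last claim. \qed

\subsection{Proof of Theorem \ref{th:size}}

We use the rescaled variables of Section \ref{sec:upper}, with $j=m+1$.
The distribution will consist of two clusters.
Halfway between them the $m$-th derivative is as large as possible, and it is sensitive to a small loop hidden in one cluster.
We finish with a pseudo-dimension argument in the manner of \citet{maiorov}.

\noindent\textbf{Step 1: the generators.}\quad
Let $K=\lfloor D/3\rfloor$, and take three disjoint blocks of $K$ coordinates.
Let $v_1,v_2$ be the normalized indicators of two of them, and let $e_1,\dots,e_K$ be the coordinate vectors of the third.
For an integer $1\leq q\leq\sqrt K$ and a small absolute constant $c_0$, put
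\[
t=(1-1/j)\,t_m,\qquad \eps=c_0j^{-2},\qquad n=\binom Kq,\qquad r=n^{-\beta-5},\qquad A=j!\,(2/\pi)^j .
\]
Fix a smooth function $b:[0,1]\to[0,1]$ that vanishes near the endpoints and equals one on an interval of length $1/2$.
Let $\omega\in\{0,1\}^n$ be indexed by the $q$-subsets $I$ of $\{1,\dots,K\}$.
The curve $x=g^*/\sigma$ depends only on $u_1$. Split $[0,1]$ into three consecutive intervals with lengths in the ratio $1:\eps:1$.
\begin{itemize}
\item On the first interval, $x=-tv_1$.
\item On the second, $x=t(v_1\cos\vartheta+v_2\sin\vartheta)$. The angle $\vartheta$ is a rescaled copy of a fixed smooth function that decreases from $\pi$ to $0$ and is constant near the endpoints.
\item On the third, $x=tv_1+\gamma_\omega$. We cut this interval into $n$ equal parts. On the part labelled $I$, rescaled to $[0,1]$, we set $\gamma_\omega=\omega_I\,r\,b\sum_{i\in I}e_i$.
\end{itemize}
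We have $\|x\|\leq t+r\sqrt q\leq R$.
The derivatives of order at most $\lceil\beta\rceil$ of any coordinate of $g^*$ are bounded by a constant times $\eps^{-\lceil\beta\rceil}K^{-1/2}+rn^{\lceil\beta\rceil}$.
Assumption \ref{as} therefore holds when the constant $C$ in the theorem is large.

Let $y_1=v_1^\top y$ and $y_2=v_2^\top y$, and let $y'$ be the projection of $y$ on the third block. Then
\[
e^{F_\omega(y)}=\frac{e^{-t^2/2}}{2+\eps}\,\mathcal Z\big(ty_1,y_2,a_\omega(y')\big),\qquad
\mathcal Z(z,y_2,a)=e^{-z}+ae^z+\eps\,\mathcal B(z,y_2).
\]
Here $\mathcal B$ is the average of $e^{z\cos\vartheta+ty_2\sin\vartheta}$ over the second interval, and $a_\omega$ is the average of $\ell_{y'}(\gamma_\omega)$ over the third.
With $\Psi=A^{-1}\partial_z^j\ln\mathcal Z$, we have
\[
\psi_\omega(y):=\frac{\partial_{v_1}^jF_\omega(y)}{t^jA}=\Psi\big(ty_1,y_2,a_\omega(y')\big).
\]

\noindent\textbf{Step 2: the derivative between the clusters.}\quad
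The partial fraction expansion of $\tanh$ gives
\[
\tanh^{(j)}(s)=(-1)^jj!\sum_{i\in\mathbb Z}\big(s-\ii\pi(i+1/2)\big)^{-j-1}.
\]
Let $s_j=0$ for odd $j$, and $s_j=\frac\pi2\tan\frac{\pi}{2(j+1)}$ for even $j$.
At $s=s_j$ the two nearest poles contribute equal real terms, and the other poles are exponentially negligible.
Hence $|\tanh^{(j)}(s_j)|/A\to4/\pi$, so $|\tanh^{(j)}(s_j)|\geq A$ for large $j$.

Let $s\in\{s_{j-1},s_j\}$, and let $P$ be the standard Gaussian measure conditioned on the set
\[
\mathcal Q=\{|ty_1-s|\leq\eps,\ y_2\leq0,\ \|y'\|_\infty\leq K\}.
\]
This set has Gaussian measure at least $cj^{-3}$, and on it $e^{F_\omega}\geq ce^{-t^2/2}$.
Since $G_m\leq4t^j(A/j)e^{-t^2/4}$, every function $\chi$ satisfies
\begin{equation}\label{eq:compare}
\frac{\|\chi\|_{L^2(P)}}{t^jA}\leq C\sqrt j\;\frac{\|\chi\|_{\Lp}}{G_m}.
\end{equation}
On $\mathcal Q$ we also have $|a_\omega-1|\leq4rqK\leq\eps$.

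Let $y\in\mathcal Q$, $a\in[1-\eps,1+\eps]$ and $z=ty_1+\zeta$, where $|\zeta|\leq\frac\pi2(1-1/j)$.
Then $\mathcal Z(z,y_2,a)$ differs from $2\cosh(s+\zeta)$ by at most $C\eps$, while $\Re\,2\cosh(s+\zeta)\geq2/j$.
For small $c_0$, it follows that $\Re\mathcal Z\geq1/j$ and
\[
\Big|\ln\frac{\mathcal Z}{2\cosh(s+\zeta)}\Big|\leq\frac{Cc_0}j,\qquad
\Big|\frac{e^z}{\mathcal Z}-\frac{1+\tanh(s+\zeta)}2\Big|\leq Cc_0 .
\]
Note that $e^z/\mathcal Z=\partial_a\ln\mathcal Z$. Cauchy's estimates give, at the point $(ty_1,y_2,a)$,
\begin{equation}\label{eq:Psi}
\Big|\Psi-\frac{\tanh^{(j-1)}(s)}A\Big|\leq\frac{Cc_0}j,\qquad
\Big|\partial_a\Psi-\frac{\tanh^{(j)}(s)}{2A}\Big|\leq Cc_0 ,
\end{equation}
where $C$ is absolute. In particular $|\Psi|\leq1$ for large $j$, because $|\tanh^{(j-1)}|\leq CA/j$ on $\R$.

Take $q=1$, $\omega=0$ and $s=s_{j-1}$. Then $|\tanh^{(j-1)}(s)|\geq A/j$, so $|\psi_0|\geq1/(2j)$ on $\mathcal Q$. By \eqref{eq:compare}, this proves claim $(i)$.

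\noindent\textbf{Step 3: separation.}\quad
From now on $s=s_j$. By \eqref{eq:Psi}, $|\partial_a\Psi|\geq1/4$, so $|\psi_\omega-\psi_{\omega'}|\geq|a_\omega-a_{\omega'}|/4$ on $\mathcal Q$.
Suppose that $\omega_I\neq\omega'_I$. We integrate $a_\omega-a_{\omega'}$ against $\prod_{i\in I}y'_i$, whose $L^2(P)$-norm is at most one.
Under $P$ the coordinates $y_i'$ are independent and symmetric.
The contribution of a part $I'\neq I$ does not depend on some $y_i'$ with $i\in I$, and so it integrates to zero.
For the part $I$ we use $\E_P[y_i'e^{uy'_i-u^2/2}]\geq u/2$, which holds for $0\leq u\leq r$. Thus
\[
\|a_\omega-a_{\omega'}\|_{L^2(P)}\geq\frac{(r/2)^q}{2n}\geq n^{-(\beta+8)q}\geq D^{-(\beta+8)q^2}.
\]
Choose $q=\big\lfloor\big(\ln(1/\delta)/((2\beta+16)\ln D)\big)^{1/2}\big\rfloor$.
The assumptions on $\delta$ ensure that $q\leq\sqrt K$, and that $q$ exceeds any given constant once $C$ is large.
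The $2^n$ functions $\psi_\omega$ are then pairwise $\sqrt\delta/4$ apart in $L^2(P)$.

\noindent\textbf{Step 4: counting.}\quad
Suppose that every $\omega$ has a network $\bar f_\omega$ with at most $S$ non-zero parameters and error at most $\delta G_m$.
By \eqref{eq:compare}, the function $(t^jA)^{-1}\partial_{v_1}^m(v_1^\top\bar f_\omega)$, clipped to $[-1,1]$, is within $C\sqrt j\,\delta\leq\sqrt\delta/16$ of $\psi_\omega$ in $L^2(P)$.
These clipped functions are therefore pairwise $\sqrt\delta/8$ apart.

Each $\bar f_\omega$ has at most $S$ non-constant neurons.
Its $m$-th directional derivative is a pointwise limit of difference quotients, and all these quotients are computed by the complete acyclic architecture on $jS$ neurons.
Neither pointwise limits nor clipping increase the pseudo-dimension.
Lemmas \ref{lem:km} and \ref{lem:haussler} give
\[
K^{q/2}\leq n\leq(2jSD)^{C_2}\log(1/\delta)\leq(2jSD)^{C_2}D
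\]
with an absolute constant $C_2$. As $q$ is large, $S\geq D^{cq}$, which is claim $(ii)$. \qed

\appendix

\section{Proofs of the auxiliary results}
\label{sec:aux_proofs}

\subsection{Proof of Lemma \ref{lem:cum}}
\label{sec:cum_proof}

Non-zero complex numbers in a sector of angle less than $\pi$ cannot sum to zero. This is a standard source of zero-free regions; see \citet{barvinok}.
We control only finitely many moments, so we apply it to a truncated exponential.

\noindent\textbf{Step 1: a zero-free disc.}\quad
Shifting and scaling $\xi$ and $\tilde\xi$ together, we may assume that $\E\xi=0$ and $\lambda=1$. Then $\E|\xi|^{2j}\leq1$.
Let $\exp_j(z)=\sum_{i\leq j}z^i/i!$ and $P(z)=\E\exp_j(z\xi)$.
The coefficient of $z^j$ in $\ln P$ is $\kappa_j(\xi)/j!$. By Minkowski's inequality,
\begin{equation}\label{eq:L2exp}
\big(\E|\exp_j(z\xi)|^2\big)^{1/2}\leq e^\pi\qquad\text{for }|z|\leq\pi .
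\end{equation}
We claim that for each $\eta\in(0,1/2]$ there is $r\leq\pi$ with
\begin{equation}\label{eq:radius}
r^{-j}\leq Cj^7e^{4\eta j}\pi^{-j}\qquad\text{and}\qquad |P(z)|\geq c\eta\ \text{ for }|z|\leq r .
\end{equation}
If $j$ is below an absolute constant, take $r=1/2$, since then $|P-1|\leq e^{1/2}-1<2/3$.
For large $j$, put $\alpha=\eta\vee(3\ln j/j)$ and $r=\pi(1-\alpha)^2$. The bound on $r^{-j}$ follows from $(1-\eta)^{-2}\leq e^{4\eta}$ and $(1-3\ln j/j)^{-2j}\leq j^7$.

Fix $|z|\leq r$, and let $V=\Im(z\xi)$ and $V'=\Im(z\xi')$. By Markov's inequality,
\[
\p\big(|V-V'|>\pi(1-\alpha)\big)\leq(1-\alpha)^{2j}\leq j^{-6}.
\]
Choose $a$ with $\p(V<a)\leq j^{-3}\leq\p(V\leq a)$. By independence, $\p(V>a+\pi(1-\alpha))\leq j^{-3}$.
Also $\p(|\xi|>2)\leq4^{-j}$. So the event
\[
\mathcal E=\{a\leq V\leq a+\pi(1-\alpha),\ |\xi|\leq2\}
\]
has probability at least $1-3j^{-3}$. On $\mathcal E$,
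\[
\Re\big(e^{-\ii(a+\pi(1-\alpha)/2)}e^{z\xi}\big)\geq e^{-2\pi}\sin\frac{\pi\alpha}2\geq e^{-2\pi}\alpha,\qquad
|\exp_j(z\xi)-e^{z\xi}|\leq2^{-j}e^{4\pi}.
\]
Outside $\mathcal E$ we use \eqref{eq:L2exp} and the Cauchy--Schwarz inequality. Altogether,
\[
|P(z)|\geq(1-3j^{-3})e^{-2\pi}\alpha-2^{-j}e^{4\pi}-\sqrt3\,e^\pi j^{-3/2}.
\]
Since $\alpha\geq3\ln j/j$, this is at least $e^{-2\pi}\alpha/2$ for large $j$, which proves \eqref{eq:radius}.

\noindent\textbf{Step 2: Taylor coefficients.}\quad
On $\{|z|\leq r\}$ the function $\ln P$ is holomorphic, vanishes at zero, and has real part at most $\pi$.
By Carath\'eodory's inequality, its $j$-th coefficient is at most $2\pi r^{-j}$ in modulus. The choice $\eta=1/j$ gives $(a)$.

For $(b)$, let $\tilde P(z)=\E\exp_j(z\tilde\xi)$. On the same disc $|\tilde P-P|\leq\eps e^{2\pi}$, so $|\tilde P/P-1|\leq C\eps/\eta\leq1/2$.
Cauchy's estimate for $\ln(\tilde P/P)$ finishes the proof. \qed

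\subsection{Proof of Lemma \ref{lem:replica}}
\label{sec:replica_proof}

The pairs $(X,Y)$ and $(X',Y)$ have the same law. Hence $Z'=Y-X'$ is standard Gaussian, and $X-X'=Z'-Z$.
Bounds of the type $(a)$ and $(b)$ appear in \citet{guo} and \citet{azangulov}.

\noindent\textbf{Step 1: claim $(a)$.}\quad
Let $\zeta\sim\mathcal N(0,1)$ and $\|v\|=1$. Since $|v^\top(X-X')|\leq2((|v^\top Z|\vee|v^\top Z'|)\wedge R)$,
\[
\E(|v^\top(X-X')|\vee1)^{2j}\leq1+2\cdot4^j\,\E(|\zeta|\wedge R)^{2j}\leq3\cdot4^j\,\E(|\zeta|\wedge R)^{2j},
\]
where we used $4\p(|\zeta|\geq1)>1$.
The function $\psi(s)=2j\ln s-s^2/2$ has $\psi''\leq-1$.
If $t_k=\sqrt{2j}$, then $\psi(s)\leq\psi(t_k)-(s-t_k)^2/2$ for all $s>0$, and so $\E\zeta^{2j}\leq2e^{\psi(t_k)}$.
If $t_k=R$, the same inequality holds on $(0,R]$, and $\p(|\zeta|>R)\leq e^{-R^2/2}$.
In both cases $\E(|\zeta|\wedge R)^{2j}\leq2t_k^{2j}e^{-t_k^2/2}$, which gives $(a)$.

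\noindent\textbf{Step 2: claim $(b)$.}\quad
Take a $1$-partition into $n_0$ cubes obeying \eqref{eq:n}, and pick a point in the image of each cube.
Let $\mathcal V$ be the set of normalized non-zero differences of these points, and put $\Xi(z)=\max_{v\in\mathcal V\cup\{0\}}|v^\top z|$.
Replacing $X$ and $X'$ by the chosen points and back shows that $\|X-X'\|\leq4+\Xi(Z)+\Xi(Z')$.
For $p=2j\vee\log n_0$ we have $(\E\,\Xi(Z)^p)^{1/p}\leq n_0^{2/p}\sqrt p\leq e^2\sqrt p$. As $\log n_0\lesssim\log(DR)$, claim $(b)$ follows.

\noindent\textbf{Step 3: claim $(c)$.}\quad
Let $\phi_D$ be the standard Gaussian density on $\R^D$, and let $x=g^*(u)/\sigma$ and $x'=g^*(u')/\sigma$.
By the Cauchy--Schwarz inequality, the density of $(U,U')$ at $(u,u')$ is
\[
\int\frac{\phi_D(y-x)\phi_D(y-x')}{\sfp^*(y)}\,\dd y\geq\Big(\int\sqrt{\phi_D(y-x)\phi_D(y-x')}\,\dd y\Big)^2=e^{-\|x-x'\|^2/4}\geq e^{-R^2}.
\]
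If $\Gamma=1$ there is nothing to prove.
Otherwise, let $v$ be the direction of a diameter of $\operatorname{supp}\mu$, and choose two cubes whose images contain its endpoints.
With probability at least $n^{-2}e^{-R^2}$, the points $U$ and $U'$ fall in these cubes.
In that event $|v^\top(X-X')|\vee1\geq(\Gamma-2h)\vee1\geq\Gamma e^{-2h}$, which gives $(c)$. \qed

\subsection{Proof of Lemma \ref{lem:softplus}}
\label{sec:softplus_proof}

\noindent\textbf{Step 1: deconvolution by a Neumann series.}\quad
For $J\in\N$, put $s=\eta/(2J)$ and $\gamma(z)=s\,\gelu(z/s)$.
Since $\gelu''=\phi-\phi''$, the Fourier transforms of $\gamma''$ and of the logistic density $\spl''$ are
\[
\widehat{\gamma''}(\omega)=(1+s^2\omega^2)e^{-s^2\omega^2/2},\qquad \widehat{\spl''}(\omega)=\frac{\pi\omega}{\sinh\pi\omega}.
\]
In particular $|1-\widehat{\gamma''}(\omega)|\leq s^2\omega^2$.
Let $b=\sum_{i=0}^{J-1}(\delta_0-\gamma'')^{*i}*\spl''$, where $\delta_0$ is the unit mass at zero.
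The $L^1$-norm with weight $e^{|t|/2}$ is submultiplicative under convolution, so $\int|b(t)|e^{|t|/2}\dd t\leq C^J$. Moreover,
\[
\spl(z)-\int\gamma(z-t)b(t)\,\dd t=-\frac1{2\pi}\int\big(1-\widehat{\gamma''}(\omega)\big)^J\,\frac{\pi\omega}{\sinh\pi\omega}\,\frac{e^{\ii\omega z}}{\omega^2}\,\dd\omega .
\]
Indeed, on $\R$ both sides have the same second derivative and vanish at $-\infty$, and both are holomorphic for $|\Im z|<\pi$.
If $|\Im z|\leq\pi(1-\eta)$, the modulus of the right-hand side is at most
\[
Cs^{2J}\int_0^\infty\omega^{2J-2}(1+\omega)e^{-\pi\eta\omega}\,\dd\omega\leq C\,(2J)!\,\Big(\frac s{\pi\eta}\Big)^{2J}\leq C\pi^{-2J}.
\]

\noindent\textbf{Step 2: discretization.}\quad
For $|\Im z|\leq5$ we have $|\gamma'(z)|\leq e^{C_0/s^2}$ with an absolute constant $C_0$.
Let $p=\lceil C_1/s^2\rceil$ and $|\Im z|\leq\pi$.
First move the part of the signed measure $b(t)\dd t$ that lies outside $[-p,p]$ to the nearer endpoint.
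This changes the integral of $\gamma(z-t)$ by at most $C^Je^{C_0/s^2}e^{-p/4}$.

Next cut $[-p,p]$ into $4p$ intervals of length $1/2$.
On each of them, replace $t\mapsto\gamma(z-t)$ by its Lagrange interpolant at $p$ equally spaced nodes.
Cauchy's estimate on unit discs gives $|\gamma^{(p)}(z-t)|\leq(p-1)!\,e^{C_0/s^2}$, so the integral changes by at most $C^Je^{C_0/s^2}2^{-p}$.

As $J\leq1/s$, both errors are below $\pi^{-2J}$ when $C_1$ is large.
The result is a real linear combination of at most $4p^2$ functions $\gamma(z-t_i)$ with $|t_i|\leq p$.
Its coefficients are bounded by $2^pC^J$, because the Lagrange basis polynomials are bounded by $2^p$.
It remains to take $J=\lceil C\log(1/\eps')\rceil$. \qed

\section{Auxiliary results}
\label{sec:aux}

\begin{Lem}[\citealp{banach}]\label{lem:banach}
If $\cT$ is a symmetric $j$-linear map from Euclidean $\R^D$ to a real normed space, then the supremum of $\|\cT[v_1,\dots,v_j]\|$ over unit vectors equals $\sup_{\|v\|=1}\|\cT[v^j]\|$.
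\end{Lem}

The theorem is usually stated for scalar forms. The version above follows by composing $\cT$ with linear functionals of norm one.

\begin{Lem}[\citealp{km}]\label{lem:km}
Fix an acyclic architecture with $D$ inputs, $n$ GELU neurons and one linear output, and let all weights and biases range over $\R$.
The resulting class has pseudo-dimension at most $(2nD)^C$, where $C$ is absolute.
\end{Lem}

This is the polynomial bound for Pfaffian activation functions. It covers $\gelu$ because $\phi'=-x\phi$ and $\Phi'=\phi$.

\begin{Lem}[\citealp{haussler}]\label{lem:haussler}
Let a class of $[-1,1]$-valued functions have pseudo-dimension at most $V$, and let $P$ be a probability measure.
For $0<\alpha\leq1$, a subset that is $\alpha$-separated in $L^2(P)$ has at most $(C/\alpha)^{2V}$ elements, where $C$ is absolute.
\end{Lem}

\end{document}
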